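# On Two-Case Representability and Learnability of Languages with Symmetric Similarity Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globig and Lange showed that every indexed family has a computable similarity measure under which each of its languages is represented by at most two cases. Their measure is not symmetric. We ask whether two cases still suffice when similarity is symmetric, as it is whenever it comes from a distance.

Two cases always suffice for a suitable inner product in Hilbert space. For the context-free languages this measure is computable in polynomial time. For the context-sensitive languages no computable symmetric measure works. The oracles that restore the two-case theorem are exactly those whose jump has PA degree over the halting problem.

In learning, symmetry costs more. A strategy that can only store the current example and delete old ones learns any indexed family with two cases. Under a symmetric measure, computable or not, no fixed number of cases lets it learn even the finite and co-finite languages.

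## 1 Introduction

A case-based classifier gives a string the label of the most similar stored case. If the similarity measure is fixed for a whole family of languages, the stored cases must carry everything that distinguishes one language from another. It is then natural to ask how many cases are needed.

In [10] this question was given a formal setting and studied for the pattern languages. In [15] finite case bases were shown to exist for indexed families with a decidable finiteness problem. Globig and Lange [5] obtained them for all indexed families (see also [4]). They proved, moreover, that one positive case and at most one negative case are always enough [5, Theorem 8].

Their proof makes each string $v$ a representative of some language and writes that language into the values $\sigma(v,\cdot)$. This is possible because $\sigma(v,w)$ and $\sigma(w,v)$ may be chosen independently. Under a symmetric measure, one number has to serve both representatives. We therefore ask:

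*Do two cases suffice if the similarity measure has to be symmetric?*

Whether similarity ought to be symmetric is an old issue. Tversky [17] questioned it on empirical grounds, and Jantke [9] argued for non-symmetric measures in case-based reasoning. The size of case bases has also been studied for Boolean functions, with measures chosen for the class in [6] and with the ordinary Euclidean distance in [8]. To our knowledge, neither a constant upper bound nor an obstruction to the two-case theorem has been established for indexed families under symmetry.

Section 3 answers the question in three parts.

- Two cases suffice for every countable family, even with a Euclidean measure.
- The measure can be made computable for the context-free languages, but not for the context-sensitive ones.
- An oracle $B$ computes such measures for all indexed families iff $B'$ has PA degree over the halting problem.

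Section 4 considers the case selection strategies of [5]. With access to all earlier examples, the results carry over to learning. With access to the last example only, symmetry rules out every constant bound.

## 2 Preliminaries

We follow the setting of [5]. Let $A$ be a finite alphabet, let $a\in A$, and let $\mathbb N=\{1,2,\dots\}$. We write $w_1,w_2,\dots$ for the strings of $A^+$ in length-lexicographic order, so $|w_u|\le u$. For $L\subseteq A^+$, let $L(w)\in\{0,1\}$ be its characteristic function, $\overline L$ its complement, and $L^{\le M}$ the set of its strings of length at most $M$.

All languages to be represented or learned are non-empty. An *indexed family* is a sequence $L_1,L_2,\dots$ of such languages for which $L_j(w)$ is computable from $j$ and $w$. The non-empty context-free and context-sensitive languages form indexed families $\mathbf{CF}$ and $\mathbf{CS}$. To index the latter, add an arbitrary string to the language of an arbitrary grammar.

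A *similarity measure* is a function $\sigma:A^+\times A^+\to\mathbb Q\cap[0,1]$. Unlike [5], we assume computability only where we say so. For finite sets $P,Q$ put

$$\sigma(P,Q)=\max\{\sigma(p,q)\mid p\in P,\ q\in Q\},$$

where $\max\emptyset=0$. We abbreviate $\sigma(P,\{w\})$ to $\sigma(P,w)$.

**Definition 1.** A pair of finite sets $P\subseteq L$ and $N\subseteq\overline L$ is a *base* for $L$ under $\sigma$ iff

$$L=\{w\in A^+\mid \sigma(P,w)>\sigma(N,w)\}.$$

Its *size* is $card(P)+card(N)$.

This is the standard semantics of [5, 10]. Since $L\ne\emptyset$, we have $P\neq\emptyset$. For every finite set $Q$, a base satisfies

$$Q\subseteq L\ \Longrightarrow\ \sigma(P,Q)\ge\sigma(N,Q),\quad\text{strictly if }Q\ne\emptyset, \tag{1}$$

$$Q\subseteq\overline L\ \Longrightarrow\ \sigma(P,Q)\le\sigma(N,Q). \tag{2}$$

**Definition 2.** A measure $\sigma$ is *symmetric* iff $\sigma(v,w)=\sigma(w,v)$ for all $v,w$. It is *Euclidean* iff $\sigma(v,w)=\langle\varphi(v),\varphi(w)\rangle$ for an injective map $\varphi$ from $A^+$ into the unit sphere of a real Hilbert space.

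For a Euclidean measure, $\|\varphi(v)-\varphi(w)\|^2=2-2\sigma(v,w)$, so the most similar case is the nearest one. Every symmetric, strictly positive definite measure with $\sigma(w,w)=1$ for all $w$ is Euclidean (cf. [1]).

For recursion theory we refer to [16]. We write $K$ for the halting problem, $B'$ for the jump of $B$, and $\Phi^K_e$ for the $e$-th partial $K$-computable function. A set $D\ge_T K$ has *PA degree over $K$* iff every infinite $K$-computable binary tree has a $D$-computable infinite path. We use the following known fact. It is the relativization of results of Jockusch and Soare [12] for $m=2$ and of Friedberg for larger $m$ (see [11]).

**Lemma 3.** *Let $D\ge_T K$ and $m\geq 2$. Suppose $D$ computes a function $f:\mathbb N\to\{1,\dots,m\}$ such that $f(e)\ne\Phi_e^K(e)$ whenever the latter is defined. Then $D$ has PA degree over $K$.*

## 3 Case-Based Representability

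### 3.1 Representation by Two Cases

We choose representatives on which each language of the family is eventually constant. This is the recursion-theoretic notion of cohesiveness (cf. [13]).

**Definition 4.** A sequence of strings $r_1,r_2,\dots$ is *cohesive* for $L_1,L_2,\dots$ iff $1<|r_1|<|r_2|<\cdots$ and $\lim_i L_j(r_i)$ exists for every $j$.

**Theorem 5.** *Let $(r_i)$ be cohesive for a sequence $(L_j)$ of non-empty languages. Then there is a Euclidean measure $\sigma$ under which every $L_j$ has a base with one positive and at most one negative case. Any oracle that computes $i\mapsto r_i$ and $(j,w)\mapsto L_j(w)$ also computes $\sigma$.*

*Proof.* Define the *level* of a string by $\ell(r_i)=i$, and $\ell(w)=0$ for all other strings. Then $\ell(w)<|w|$ for all $w$.

Write each $i\in\mathbb N$ as $2^{j-1}(2u-1)$, and set $j_i=j$ and $p_i=w_u$. The string $r_i$ will represent $L_{j_i}$ together with the partner $p_i$. Every pair $(j,p)$ occurs as some $(j_i,p_i)$. Also $\ell(p_i)<|w_u|\le u\le i$. We may therefore define, by recursion on the level,

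$$T(w)=\emptyset\ \text{ if }\ell(w)=0,\qquad T(r_i)=T(p_i)\cup\{i\}.$$

No element of $T(w)$ exceeds $\ell(w)$.

Let $\omega(w)=(2\,card(A))^{-|w|}$. Then $\sum_w\omega(w)=1$ and $\omega(w)\le2^{-\ell(w)-1}$. Put

$$g_i(w)=\begin{cases}\ \ \omega(w)&\text{if }\ell(w)\le\ell(p_i)\text{ and }L_{j_i}(w)=L_{j_i}(r_i),\\ -\omega(w)&\text{if }\ell(w)\le\ell(p_i)\text{ and }L_{j_i}(w)\ne L_{j_i}(r_i),\\ \ \ 0&\text{if }\ell(w)>\ell(p_i),\end{cases}$$

and

$$\kappa(x,y)=\sum_{t=0}^{\min(\ell(x),\ell(y))}2^{-t}+\sum_{t\in T(x)\cap T(y)}4^{-t}+\sum_{t\in T(x)}4^{-t}g_t(y)+\sum_{t\in T(y)}4^{-t}g_t(x).$$

The first sum lies in $[1,2)$ and the second in $[0,1/3)$. The last two have absolute value below $1/6$. Thus $0<\kappa(x,y)<3$. Define

$$\sigma(x,x)=1,\qquad\sigma(x,y)=\kappa(x,y)/4\quad\text{for }x\ne y.$$

This is a symmetric measure with positive values, and it is computable from the stated data.

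*Claim 1: $\sigma$ is Euclidean.*

Let $(\lambda_x)$ be real numbers, only finitely many of them non-zero. Put

$$X_t=\sum_{x:\,t\in T(x)}\lambda_x,\qquad Y_t=\sum_x\lambda_xg_t(x).$$

By the Cauchy–Schwarz inequality, $Y_t^2\le\sum_x\lambda_x^2$. Since $X_t^2+2X_tY_t\ge-Y_t^2$, we get

$$\sum_{x,y}\lambda_x\lambda_y\kappa(x,y)=\sum_{t\ge0}2^{-t}\Big(\sum_{\ell(x)\ge t}\lambda_x\Big)^2+\sum_{t\ge1}4^{-t}(X_t^2+2X_tY_t)\ \ge\ -\frac13\sum_x\lambda_x^2 .$$

The matrix $4\sigma-\kappa$ is diagonal, with diagonal entries greater than 1. Hence $\sigma$ is strictly positive definite, which proves the claim.

*Claim 2: Every $L_j$ has a base of the required form.*

If $L_j=A^+$, any single positive case will do. Otherwise let $b=\lim_iL_j(r_i)$. The set of strings $w$ with $L_j(w)\ne b$ is non-empty and contains only finitely many $r_i$. Choose a string $p$ of maximal level in it. Take $i$ with $(j_i,p_i)=(j,p)$, and let $r=r_i$. Since $\ell(r)>\ell(p)$, we have $L_j(r)=b$.

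For $w\notin\{p,r\}$ consider $\Delta=\kappa(r,w)-\kappa(p,w)$.

- *Case 1: $\ell(w)\le\ell(p)$.* The first sums in $\kappa(r,w)$ and $\kappa(p,w)$ agree. So do the second sums, because $i\notin T(w)$. For $t\in T(w)$ we have $\ell(p_t)<t\le\ell(p)<\ell(r)$, so both fourth sums vanish. Hence $\Delta=4^{-i}g_i(w)$. This is positive if $L_j(w)=b$ and negative otherwise.

- *Case 2: $\ell(w)>\ell(p)$.* Then $L_j(w)=b$. The first sums contribute at least $2^{-\ell(p)-1}$ to $\Delta$, and the second sums contribute at least 0. The third sums agree, because $g_i(w)=0$. The fourth sums differ by at most $(\omega(r)+\omega(p))/3<2^{-\ell(p)-1}$. Hence $\Delta>0$.

Each of $p$ and $r$ is more similar to itself than to the other. So every string with label $b$ is strictly more similar to $r$, and every other string is strictly more similar to $p$. The strings $p$ and $r$, with their labels, form a base for $L_j$. □

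**Corollary 6.**

1. *Every countable family of non-empty languages has bases of size at most 2 under some Euclidean measure.*
2. *For $\mathbf{CF}$ there is such a measure that is computable in polynomial time.*

*Proof.* For the first assertion, choose infinite sets $R_1\supseteq R_2\supseteq\cdots$ such that $L_j(\cdot)$ is constant on $R_j$. Any strings $r_i\in R_i$ with $1<|r_1|<|r_2|<\cdots$ form a cohesive sequence.

For the second, take $r_i=a^{(i+1)!}$. If $L$ is context-free, then $L\cap\{a\}^+$ is regular [14]. So there is a $d$ such that, for large $n$, the value $L(a^n)$ depends only on $n$ modulo $d$. Hence $(r_i)$ is cohesive for $\mathbf{CF}$.

Number the grammars by their binary codes. Replace invalid codes, and grammars generating no string of $A^+$, by a grammar for $\{a\}$. Let $n=|x|+|y|$. The formula for $\sigma(x,y)$ has $O(n)$ terms of $O(n)$ bits each. It involves only languages $L_j$ with $j\le n$ and strings of length at most $n$. Uniform context-free membership is decidable in polynomial time, so the assertion follows. □

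The pattern languages also meet $\{a\}^+$ in regular sets. The same sequence therefore yields a computable Euclidean measure for the family studied in [10].

One case cannot suffice for a family containing all finite languages. Each singleton $\{w\}$ would need the base $(\{w\},\emptyset)$, leaving no base for any other language.

### 3.2 Computability of the Measure

We now show that the non-effective step in Corollary 6 is unavoidable. Symmetry enters through the following observation.

**Lemma 7.** *Let $\sigma$ be symmetric, and let $(P,N)$ and $(P',N')$ be bases for $L$ and $L'$. Then the conditions*

$$P'\subseteq L,\qquad N\subseteq L',\qquad N'\subseteq\overline L,\qquad P\subseteq\overline{L'}$$

*cannot all hold.*

*Proof.* Apply (1), (2) and symmetry to the four conditions in the order given. This yields

$$\sigma(P,P')>\sigma(N,P')\ge\sigma(N,N')\ge\sigma(P,N')\ge\sigma(P,P'),$$

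a contradiction. □

Our lower bound also covers larger bases, provided that only one sign is used repeatedly.

**Definition 8.** A measure is *$k$-economical* iff every language in $\mathbf{CS}$ has a base of size at most $k$ and at least one of the following holds.

- **(Fin)** Every non-empty finite language has such a base with at most one negative case.
- **(Cof)** Every co-finite language has such a base with exactly one positive case.

Every base contains a positive case. Hence a measure giving bases of size at most 2 to all of $\mathbf{CS}$ is 2-economical.

The next lemma is the main step. From finitely many bases, it identifies a block of a given partition that is not co-finite. Fix $k\geq1$, put

$$d=(k+1)(2k+1),\qquad m=dk^2(k+1)+1,$$

and choose $n_0\ge 1$ such that $2^{n-k(k+1)}>(2n)^k$ for all $n\ge n_0$.

**Lemma 9.** *Let $\sigma$ be symmetric and $k$-economical. Let $C_1,\dots,C_m$ partition $A^+$ into sets with at least $n_0$ elements each. For every $(k+1)$-element set $I\subseteq\{1,\dots,m\}$, let $(P_I,N_I)$ be a base of size at most $k$ for $W_I=\bigcup_{i\in I}C_i$.*

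1. *There are an index $c$ and a collection $\mathcal I$ of $k+1$ such sets $I$ with*
   - *(a) $I\cap J=\{c\}$ for all distinct $I,J\in\mathcal I$,*
   - *(b) $P_I\cap C_c=\emptyset$ for all $I\in\mathcal I$,*
   - *(c) $N_I\cap P_J=\emptyset$ for all $I,J\in\mathcal I$.*
2. *Whenever $c$ and $\mathcal I$ have these properties, $C_c$ is not co-finite.*

*Proof.* For Assertion 1 we first find a sunflower in the sense of [3]. Since $card(P_I)\le k$, we can choose $c(I)\in I$ with $P_I\cap C_{c(I)}=\emptyset$. For each $c$, take a maximal collection of sets $I$ with $c(I)=c$ that pairwise intersect in $\{c\}$.

Suppose all these collections have fewer than $d$ members. Then the collection for $c$ covers fewer than $dk$ indices other than $c$. By maximality, every $I$ with $c(I)=c$ contains one of these indices. Counting all sets $I$ gives

$$\binom m{k+1}<m\,dk\binom{m-2}{k-1}=\frac{m(m-1)}{k(k+1)}\binom{m-2}{k-1}=\binom m{k+1},$$

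which is impossible. So for some $c$ there are $d$ sets satisfying (a) and (b).

The corresponding sets $P_I$ are pairwise disjoint. Draw an arc from $I$ to $J$ if $N_I\cap P_J\ne\emptyset$. There are no loops, and every out-degree is at most $k$. Every non-empty induced subgraph therefore has a vertex with at most $2k$ neighbours. Repeatedly select such a vertex and remove it together with its neighbours. This yields at least $d/(2k+1)=k+1$ pairwise non-adjacent vertices, as required for (c).

For Assertion 2, suppose that $Y=\overline{C_c}$ is finite, and let $n=card(Y)$. Then $n\ge n_0$. Put

$$U=\bigcup_{I\in\mathcal I}P_I,\qquad V=\bigcup_{I\in\mathcal I}N_I.$$

We have $U\subseteq Y$ by (b), and $V\subseteq Y$ because $C_c\subseteq W_I$ for all $I\in\mathcal I$. By (c), $U$ and $V$ are disjoint. Together they have at most $k(k+1)$ elements. Hence there are at least $2^{n-k(k+1)}$ sets $F$ with

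$$U\subseteq F\subseteq Y\setminus V,$$

and all of them are non-empty. By (a), the $k+1$ sets $W_I\cap Y$ with $I\in\mathcal I$ are pairwise disjoint. So every subset of $Y$ with at most $k$ elements is disjoint from one of these $W_I$.

- *Case 1: (Fin) holds.* Take a base $(P,N)$ for $F$ as in (Fin). Choose $I\in\mathcal I$ with $P\subseteq\overline{W_I}$. We have $P_I\subseteq F$ and $N_I\subseteq\overline F$. Lemma 7, with $L=F$ and $L'=W_I$, gives $N\not\subseteq W_I$. Since $card(N)\le1$ and $C_c\subseteq W_I$, it follows that $N\subseteq Y$.

- *Case 2: (Cof) holds.* Take a base $(P,N)$ for $\overline F$ as in (Cof). Then $N\subseteq F\subseteq Y$, so we can choose $I\in\mathcal I$ with $N\subseteq\overline{W_I}$. Again $P_I\subseteq F$ and $N_I\subseteq\overline F$. Lemma 7, with $L=W_I$ and $L'=\overline F$, gives $P\not\subseteq W_I$. Since $card(P)=1$, it follows that $P\subseteq Y$.

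In either case, at least $2^{n-k(k+1)}$ different languages have bases of size at most $k$ lying entirely in $Y$. There are at most $(2n)^k$ such bases. This contradicts $n\ge n_0$. □

**Lemma 10.** *If an oracle $B$ computes a symmetric $k$-economical measure, then $B'$ computes a function $f:\mathbb N\to\{1,\dots,m\}$ with $f(e)\ne\Phi^K_e(e)$ whenever the latter is defined.*

*Proof.* Let $K_s$ be the part of $K$ enumerated in $s$ steps. Let $h(e,s)=\Phi_e^{K_s}(e)$ if this computation halts within $s$ steps with a value in $\{1,\dots,m\}$. Otherwise let $h(e,s)=1$. The function $h$ is computable. If $\Phi_e^K(e)=c\in\{1,\dots,m\}$, then $\lim_sh(e,s)=c$.

Fix a Turing machine that, on input $e$, produces $h(e,1),h(e,2),\dots$ in turn. For $n\le mn_0$, put $\gamma_e(n)=1+(n\bmod m)$. For larger $n$, let $\gamma_e(n)$ be the last value that the machine produces within $\lfloor\log_2n\rfloor$ steps, or 1 if there is none. Define

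$$C^e_i=\{w\mid\gamma_e(|w|)=i\}\qquad(1\le i\le m).$$

These sets partition $A^+$, have at least $n_0$ elements each, and are decidable uniformly in $e$ and $i$. For fixed $e$, every union of them is decidable in logarithmic space and hence context-sensitive. If $\Phi^K_e(e)=c\in\{1,\dots,m\}$, then $C_c^e$ is co-finite.

The statement that $(P,N)$ is a base for a given union of these sets is $\Pi^0_1$ relative to $B$, uniformly in all parameters. Given $e$, the oracle $B'$ can therefore find bases $(P_I,N_I)$ as in Lemma 9. A finite search then finds $c$ and $\mathcal I$ satisfying (a)–(c). Put $f(e)=c$. By Lemma 9, $C_c^e$ is not co-finite, so $\Phi^K_e(e)$ does not equal $c$. □

**Theorem 11.** *No computable symmetric measure is $k$-economical for any $k$. In particular, no computable symmetric measure represents every context-sensitive language by at most two cases.*

*Proof.* Otherwise the total function $f$ of Lemma 10 is $K$-computable. Then $f=\Phi_e^K$ for some $e$, and $f(e)=\Phi_e^K(e)$. □

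The proof uses only finite languages, co-finite languages and unions of the sets $C_i^e$. It therefore applies to every family containing the non-empty languages decidable in logarithmic space.

We can now determine exactly which oracles suffice. Jockusch and Stephan [13] showed that Condition 1 below characterizes the oracles computing a set cohesive for the primitive recursive sets. The construction of the cohesive sequence in the proof follows their idea.

**Theorem 12.** *For every oracle $B$ the following are equivalent.*

1. *$B'$ has PA degree over $K$.*
2. *Every indexed family has bases of size at most 2 under some $B$-computable Euclidean measure.*
3. *$\mathbf{CS}$ has bases of size at most 2 under some $B$-computable symmetric measure.*
4. *For some $k$ there is a $B$-computable symmetric $k$-economical measure.*

*Proof.* The implications $2\Rightarrow3\Rightarrow4$ are immediate. Lemmas 10 and 3 give $4\Rightarrow1$.

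For $1\Rightarrow2$, let $(L_j)$ be an indexed family. Consider all $\eta\in\{0,1\}^n$, $n\ge0$, such that at least $n$ strings $w$ satisfy

$$L_j(w)=\eta(j)\quad\text{for all }j\le n.$$

These form a tree, which is infinite by the pigeonhole principle. It is recursively enumerable and hence $K$-computable. So $B'$ computes an infinite path $\pi$ through it. Each initial segment of $\pi$ is satisfied by infinitely many strings.

By the Limit Lemma [16], there is a $B$-computable function $\tilde\pi$ with $\lim_s\tilde\pi(j,s)=\pi(j)$ for all $j$. Start with $r_0=a$. To define $r_i$, search for a number $s\ge i$ and a string $w$ longer than $r_{i-1}$ such that

$$L_j(w)=\tilde\pi(j,s)\quad\text{for all }j\le i,$$

and put $r_i=w$. The search ends, because the first $i$ values of $\tilde\pi(\cdot,s)$ are correct for large $s$.

For fixed $j$ and all large $i$, we have $L_j(r_i)=\pi(j)$. Thus $r_1,r_2,\dots$ is a $B$-computable cohesive sequence, and Theorem 5 applies. □

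For example, $B=K$ suffices, since $K'$ decides which nodes of a $K$-computable binary tree have infinitely many extensions. No oracle with $B'\le_TK$ suffices.

## 4 Case-Based Learnability

An *informant* for $L$ is an infinite sequence of strings, labelled according to $L$, in which every string occurs. A *case selection strategy* $S$ maps initial segments of informants to finite sets of labelled strings. We write $CB_n$ for its output after $n$ examples, with $CB_0=\emptyset$. We consider the two types from [5] that may delete cases.

**Definition 13.** A strategy has type **DE-RA** (random access) iff $CB_n$ always consists of cases among the first $n$ examples. It has type **DE-LC** (last case) iff $CB_n$ always consists of cases from $CB_{n-1}$ and possibly the $n$-th example.

A strategy *learns* a family under $\sigma$ iff, on every informant for a language $L$ of the family, $(CB_n)$ converges to a base for $L$. It learns *with $k$ cases* iff, in addition, all these $CB_n$ have at most $k$ elements.

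As in [5], the decisions of a **DE-LC** strategy may depend on the entire history. The restriction concerns only the cases it can store.

### 4.1 Learning with Random Access

**Theorem 14.** *Let $\sigma$ be $B$-computable. A family is learnable with $k$ cases under $\sigma$ by a $B$-computable **DE-RA** strategy iff each of its languages has a base of size at most $k$.*

*Proof.* Necessity is clear. For sufficiency we use identification by enumeration [7]. Enumerate all sets of at most $k$ labelled strings. Among the finitely many that consist of presented cases, output the first one that classifies all presented cases correctly. If there is none, output $\emptyset$.

The first base for the target in this enumeration is eventually always eligible. Each earlier set either contains a case that is never presented or misclassifies some string. So the strategy converges to that base. □

Hence Corollary 6 and Theorems 11 and 12 also describe learning with random access. In particular, $\mathbf{CF}$ is learnable in this way with two cases under a polynomial-time Euclidean measure.

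### 4.2 Learning with Access to the Last Case

Without symmetry, random access is unnecessary. The next theorem is implicit in [5, Theorems 8 and 19]. We give the details for comparison.

**Theorem 15.** *Every indexed family is learnable with two cases by a computable **DE-LC** strategy under a computable measure.*

*Proof.* Let $j_i$ be as in the proof of Theorem 5. Put

$$\sigma(w_i,v)=\begin{cases}1-\frac1{i+2}&\text{if }L_{j_i}(v)=L_{j_i}(w_i),\\[2pt] \frac1{i+2}&\text{otherwise.}\end{cases}$$

If $u<i$ and $L_{j_i}(w_u)\ne L_{j_i}(w_i)$, then $w_u$ and $w_i$ form a base for $L_{j_i}$.

The strategy keeps at most one case of each sign. When an example $w_i$ arrives, it finds the least $j$ such that $L_j$ agrees with all examples so far. If no stored case has the sign of $w_i$, it stores $w_i$. Otherwise, let $w_u$ be the stored string of largest index. If $i>u$, $j_i=j$ and $j_u\ne j$, then $w_i$ replaces the stored case of its sign. In all other situations nothing changes.

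Eventually $j$ is constant and correct, and every sign that occurs is stored. Infinitely many $i$ have $j_i=j$. So after at most one further replacement we have $j_u=j$, and the stored cases never change again. If there are two, they form a base for $L_j$. If there is only one, then $L_j=A^+$, and one positive case suffices because $\sigma>0$. □

Under symmetry the bound 2 cannot be replaced by any other constant, and no oracle helps.

**Theorem 16.** *Let $\sigma$ be symmetric. Let $S$ be a **DE-LC** strategy that learns all non-empty finite and all co-finite languages under $\sigma$. Then the sizes of its final case bases are unbounded, already on informants for finite languages. Neither $\sigma$ nor $S$ is assumed to be computable.*

*Proof.* Suppose that all final bases for finite languages have size at most $k$.

*Claim 1: Every co-finite $G$ has a finite subset $D_G$ such that each non-empty finite $L$ with $D_G\subseteq L\subseteq G$ has a base $(P,N)$ of size at most $k$ with $P\subseteq D_G$.*

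We use the locking argument of Blum and Blum [2]. There is a finite sequence $\tau$ of examples labelled according to $G$ such that no further such examples change the output of $S$. Otherwise we could alternate between forcing a change and presenting the next string of $A^+$. This would give an informant for $G$ on which $S$ diverges.

Let $D_G$ be the set of positive strings in $\tau$. Given $L$, present $\tau$, then all strings of $L$ as positive examples, and then all strings of $\overline L$ as negative examples. This is an informant for $L$. The case base does not change during the second part, and no positive case can be added during the third. So all positive cases of the final base lie in $D_G$. This proves Claim 1.

Let $H$ be co-finite. Call a pair $(P,N)$ with $N\subseteq\overline H$ a *core* of $H$ iff, for infinitely many $M$, there is a finite set $Z$ of strings longer than $M$ such that $(P,N\cup Z)$ is a base for $H^{\le M}$.

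A core satisfies $\emptyset\neq P\subseteq H$. It also satisfies $\sigma(P,w)>\sigma(N,w)$ for all $w\in H$, since $w\in H^{\le M}$ for large $M$. So only additional negative cases can exclude a string of $H$. More precisely, if $(P,N)$ is a core of $H$ and $(P,N\cup Z)$ is a base for any language $L$, then

$$\sigma(Z,E)\ge\sigma(P,E)\qquad\text{for every finite }E\subseteq H\setminus L. \tag{3}$$

*Claim 2: If $G$ and $H$ are co-finite and $D_G\subseteq H\subseteq G$, then $H$ has a core $(P,N)$ of size at most $k$ with $P\subseteq D_G$.*

Apply Claim 1 to $H^{\le M}$ for all large $M$. The positive cases lie in the finite set $D_G$. The negative cases of length at most $M$ lie in the finite set $\overline H$. Hence the same positive cases and the same short negative cases occur for infinitely many $M$. This proves Claim 2.

Put $D=D_{A^+}$, and choose $n$ with

$$2^n>2^{card(D)}(kn+1)^k.$$

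For $j=1,\dots,n$ in turn, use Claim 2 to choose a core $(P_j,N_j)$ of size at most $k$ for

$$G_j=A^+\setminus(D\cup P_1\cup\dots\cup P_{j-1}).$$

The sets $D,P_1,\dots,P_n$ are pairwise disjoint. For $I\subseteq\{1,\dots,n\}$ let

$$H_I=A^+\setminus\bigcup_{j\in I}P_j.$$

Apply Claim 2 with $G=A^+$. Each $H_I$ has a core whose positive cases lie in $D$ and whose at most $k$ negative cases lie in $P_1\cup\dots\cup P_n$. There are at most $2^{card(D)}(kn+1)^k$ such pairs. So two different languages $H_I$ and $H_J$ share a core $(Q,N)$. After exchanging $I$ and $J$ if necessary, fix $j\in J\setminus I$. Then $P_j\subseteq H_I$ and $P_j\cap H_J=\emptyset$.

By the definition of a core, we can successively choose $M_1<M_2<M_3$ and finite sets $Z_t$ of strings longer than $M_t$ such that

- $(Q,N\cup Z_1)$ is a base for $F_1=H_I^{\le M_1}$,
- $(P_j,N_j\cup Z_2)$ is a base for $F_2=G_j^{\le M_2}$,
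- $(Q,N\cup Z_3)$ is a base for $F_3=H_J^{\le M_3}$.

We take $M_1$ above all lengths in $D\cup P_1\cup\dots\cup P_n$, then $M_2$ above all lengths in $Z_1$, and then $M_3$ above all lengths in $Z_2$. Every string longer than $M_1$ belongs to each of $H_I$, $H_J$ and $G_j$. Using symmetry, we obtain

$$\begin{aligned}
\sigma(Q,P_j)&>\sigma(Z_1,P_j)&&\text{by (1), since }\emptyset\ne P_j\subseteq F_1,\\
&\ge\sigma(Z_1,Z_2)&&\text{by (1), since }Z_1\subseteq F_2,\\
&\ge\sigma(Q,Z_2)&&\text{by (3), since }Z_2\subseteq H_I\setminus F_1,\\
&\ge\sigma(Z_3,Z_2)&&\text{by (1), since }Z_2\subseteq F_3,\\
&\ge\sigma(Z_3,P_j)&&\text{by (3), since }Z_3\subseteq G_j\setminus F_2,\\
&\ge\sigma(Q,P_j)&&\text{by (3), since }P_j\subseteq H_I\setminus F_3.
\end{aligned}$$

This contradiction proves the theorem. □

## 5 Conclusion

The two-case theorem of [5] holds for computable measures and for symmetric measures, but in general not for measures that are both. Theorem 12 identifies the oracles that close this gap. The following table gives the least number of cases in each setting.

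| Measure | Representing $\mathbf{CF}$ | Representing $\mathbf{CS}$ | **DE-LC** learning of $\mathbf{CF}$ or $\mathbf{CS}$ |
|---|---|---|---|
| computable | 2 | 2 | 2 |
| symmetric | 2 | 2 | unbounded |
| computable and symmetric | 2 | more than 2 | unbounded |

The first row is due to [5]. The other rows remain valid with "Euclidean" in place of "symmetric". For the context-free languages under symmetry, access to earlier examples thus makes the difference between two cases and no bound at all.

Two further questions are not settled here. The first is whether some constant larger than 2 suffices to represent every indexed family under a computable symmetric measure. By Theorem 11, such a representation of $\mathbf{CS}$ would need several negative cases for some finite language and several positive cases for some co-finite one. The second is whether every indexed family is **DE-LC** learnable under a symmetric measure when the size of the case base is unrestricted.
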